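\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hyp}[1]{\textup{($\mathcal H$-#1)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Can an inner simulation be worth more than a new scenario?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $\E[f(Y)|X]$ is computed by least-square Monte Carlo, $N$ scenarios with $K$ inner simulations each are asymptotically no more accurate than $NK$ independent copies of $(X,Y)$. We show that this fails once both samples are used optimally, and we determine by how much. Over symmetric convex families of regression functions, the largest possible ratio of the two minimax errors is of order $\log N$. It is reached with $K=2$ by a linear regression under an $\ell^1$ constraint. Against $\lambda NK$ independent copies, the largest ratio is of order $1+\log N/\log(2\lambda)$. Without symmetry, the ratio is still at most of order $\log^2N$. Without convexity there is no bound: for every $K$, there is a compact family for which $K+1$ inner simulations give the rate $1/N$, while $K$ inner simulations give an arbitrarily slow rate.
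\end{abstract}

\noindent{\bf AMS 2020:} 65C05, 62G08, 62C20

\section{Introduction and Framework}

Let $X$ and $Y$ be random variables with values in $\R^d$ and $\R^p$, and let $f(Y)$ be square integrable. We want to compute the function $m$ defined by $m(X)=\E[f(Y)|X]$. A nested sample of size $(N,K)$ consists of
\begin{equation}\label{sample}
\big(X_i,f(Y_i^{(1)}),\dots,f(Y_i^{(K)})\big)_{1\le i\le N},
\end{equation}
where the scenarios $X_i$ are independent copies of $X$ and, given the scenarios, the inner simulations $Y_i^{(k)}$ are independent with laws $\mathcal L(Y|X=X_i)$.

Alfonsi, Lapeyre and Lelong~\cite{ALL} fit a parametric family to such a sample by least squares. They show that the excess error is asymptotically
\[
\frac{\operatorname{tr}(AH^{-1})}{N}+\frac{\operatorname{tr}(BH^{-1})}{NK},
\]
with $A,B$ positive semi-definite and $H$ positive definite. For a given product $NK$, this is smallest at $K=1$. Inner simulations are therefore useful only because they are cheap. If one of them costs $C_{Y|X}$ times as much as a scenario, the choice of $K$ cannot multiply the error, at a fixed budget, by less than $C_{Y|X}/(1+C_{Y|X})$ \cite[Corollary~3.4]{ALL}.

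We ask whether this limit belongs to the problem or to the estimator. \emph{Can a nested sample of size $(N,K)$ determine $m$ more accurately than $NK$ independent pairs, and if so by how much?}

To make the question precise, we call \emph{model} a triple $(\mu,\sigma,\cF)$ made of a probability measure on $\R^d$, a positive measurable function and a family of measurable functions. A law of $(X,f(Y))$ is \emph{admissible} if $X\sim\mu$, $m\in\cF$ and $\operatorname{Var}(f(Y)|X)\le\sigma^2(X)$. We set
\begin{equation}\label{risk}
R(N,K)=\inf_{\hat m}\ \sup\ \E\int(\hat m-m)^2\,d\mu .
\end{equation}
The supremum is over admissible laws, and the infimum is over all estimators built from~\eqref{sample} and from the model. We compare $R(N,K)$ with $R(n,1)$ for $n\ge NK$. In this comparison scenarios are free, so any advantage of the nested sample is purely statistical.

The literature suggests that there is none. Broadie, Du and Moallemi~\cite{BDM} recommend one inner simulation for regression, Liu et al.~\cite{LDWZ} reach their rates for sieve least squares with a bounded number, and Ludkovski and Maheshwari~\cite{LM} accept replicated designs as statistically suboptimal but cheaper to process. For uniformly bounded star-shaped families and a constant noise level, the minimax rate is given by the local entropy~\cite{YB,PN}; see~\cite{LN} for heavy-tailed noise. The lower bounds of~\cite{YB,PN} use only Kullback--Leibler divergences, which are the same for the two samples, so they leave room for a constant gain at most. Replications are known to help with other tasks, such as learning the noise level~\cite{CC,BHGL} or the variance of $m(X)$~\cite{SAS}. To our knowledge, neither an unbounded gain for the error~\eqref{risk} nor a bound on the gain valid for arbitrary $\mu$ and $\sigma$ has been obtained.

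The paper is organized as follows. Section~\ref{sec:ass} gives the assumptions and some information inequalities. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which gives the exact order of the largest gain over symmetric convex families. It also treats convex families without symmetry. Section~\ref{sec:lin} builds a linear regression that reaches this gain. Section~\ref{sec:nonconvex} shows that, without convexity, any one additional inner simulation can change the rate of convergence.

\section{Assumptions and Information inequalities}\label{sec:ass}

\paragraph{Assumptions} The first one is in force throughout the paper.
\begin{itemize}
\item[\hyp1] $\sigma\in L^2(\mu)$, and $|\varphi|\le\sigma$ for all $\varphi\in\cF$.
\item[\hyp2] $\cF$ is convex.
\item[\hyp3] $\cF$ has a centre of symmetry.
\end{itemize}
Under~\hyp1, one function dominates both the conditional mean and the conditional standard deviation. This is what a growth bound such as $\E[f(Y)^2|X]\le 1+|X|^2$ provides. Assumptions~\hyp2 and~\hyp3 hold when $\cF$ is a ball of a normed space.

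We work with the normalized responses $Z=f(Y)/\sigma(X)$. Their regression function $g=m/\sigma$ belongs to $\cG=\{\varphi/\sigma:\varphi\in\cF\}$, with $|g|\le1$ and $\operatorname{Var}(Z|X)\le1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$, and $\|g\|_\sigma=\|\sigma g\|$. The error is measured by $\|\cdot\|_\sigma$, whereas the information in a sample is governed by $\|\cdot\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We denote mutual information by $I$ and refer to~\cite{PW} for its standard properties.

Let $\cP$ be the set of laws $P$ of a pair $(X,Z)\in\R^d\times\mathbb Z$ such that $X\sim\mu$, $\E[Z^2|X]\le3$, and the regression function $g_P$ belongs to $\cG$. By a \emph{prior} we mean a random element $P$ of $\cP$ taking finitely many values. Given $P$, the pairs $(X_i,Z_i)_{i\ge1}$ are iid with law $P$, and $D_n$ denotes the first $n$ of them. All conditional expectations of functions below are thus finite convex combinations.

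\begin{lemma}\label{lem:bayes}
We have $R(n,1)\le\sup\E\big\|g_P-\E[g_P|D_n]\big\|_\sigma^2$, where the supremum is over priors.
\end{lemma}

\begin{proof}
Round each normalized response at random to a neighbouring integer, without bias. This adds at most $1/4$ to its second moment, so the rounded pair has a law in $\cP$. By Jensen's inequality, the extra randomness can be averaged out of any estimator. Hence $R(n,1)$ is at most the minimax risk over $\cP$.

The laws in $\cP$ are dominated by one probability measure $\nu$. The estimators with values in $[-1,1]$ form the unit ball of $L^\infty(\nu^{\otimes n}\otimes\mu)$, which is convex and weak-$*$ compact. The average risk is affine in the law of the prior. It is convex in the estimator, and weak-$*$ lower semicontinuous because $\sigma\in L^2(\mu)$. The minimax theorem~\cite{Fan} then allows us to exchange the infimum and the supremum.
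\end{proof}

In the rest of this section and in the next one, we write
\[
M=NK,\qquad r=R(N,K).
\]
For a bounded function $g$, let $\mathbb G_g$ be the law of a nested sample of size $(N,K)$ in which $Z$ given $X$ is $\mathcal N(g(X),1)$. It comes from an admissible law when $g\in\cG$.

\begin{lemma}\label{lem:nested}
Let $S$ be a random variable and $g$ a random element of $\cG$ lying in a fixed finite dimensional space. Let $W$ have law $\mathbb G_g$ given $(S,g)$. Then, for every bounded function $c_S$ determined by $S$,
\begin{gather}
\E\big\|g-\E[g|S,W]\big\|_\sigma^2\le r,\label{err}\\
I(g;W|S)\le\frac M2\,\E\|g-c_S\|^2,\qquad I(g;W|S)\le\frac N2\log(1+K).\label{info}
\end{gather}
Moreover, under~\hyp2, all $g,g'\in\cG$ satisfy
\begin{equation}\label{twopoint}
\|g-g'\|_\sigma^2\le 8r\,\big(1+M\|g-g'\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
A Bayes risk is at most the minimax risk, which gives~\eqref{err}. Next, $I(g;W|S)\le\E\,\KL(\mathbb G_g\|Q_S)$ for any law $Q_S$ determined by $S$. The first bound in~\eqref{info} follows from $\KL(\mathbb G_g\|\mathbb G_c)=\frac M2\|g-c\|^2$. For the second, the scenarios and the $N$ inner averages are sufficient, and for $|a|\le1$ we have
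\[
\KL\big(\mathcal N(a,1/K)\,\big\|\,\mathcal N(0,1+1/K)\big)\le\tfrac12\log(1+K).
\]
Finally, let $g''=g+s(g'-g)\in\cG$ with $s^{-2}=1+M\|g-g'\|^2$. By Pinsker's inequality, $\mathbb G_g$ and $\mathbb G_{g''}$ are within total variation $1/2$. The Bayes risk for the uniform law on $\{g,g''\}$ is therefore at least $\|g-g''\|_\sigma^2/8$, which is~\eqref{twopoint}.
\end{proof}

The next result describes what remains unknown after $n$ independent pairs. It says that a message carrying little information can only describe a part of this uncertainty that is small for $\|\cdot\|$. The last step of the proof is the one used by Russo and Zou~\cite{RZ} to bound selection bias.

\begin{proposition}\label{prop:twin}
Let $P$ be a prior. Given $D_n$, let $P'$ be an independent draw from the conditional law of $P$, and set $h=(g_P-g_{P'})/2$. For every bounded function $\psi$,
\begin{equation}\label{subg}
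\E\,e^{n\langle\psi,h\rangle}\le e^{3n\|\psi\|^2/2}.
\end{equation}
Consequently, every random variable $W$ satisfies
\begin{equation}\label{sdpi}
\E\big\|\E[h|W]\big\|^2\le\frac6n\,I(h;W).
\end{equation}
\end{proposition}

\begin{proof}
Let $T$ be the statistic of Lemma~\ref{lem:catoni} for $\zeta_i=\psi(X_i)Z_i$, $i\le n$. Since $(P,D_n)$ and $(P',D_n)$ have the same law, that lemma gives
\[
\E\,e^{n\langle\psi,g_P\rangle-T}\le e^{3n\|\psi\|^2/2}
\quad\text{and}\quad
\E\,e^{T-n\langle\psi,g_{P'}\rangle}\le e^{3n\|\psi\|^2/2}.
\]
The geometric mean of the two integrands is $e^{n\langle\psi,h\rangle}$, so~\eqref{subg} follows from the Cauchy--Schwarz inequality. Now fix a value of $W$ and let $\bar h=\E[h|W]$. The Donsker--Varadhan inequality and~\eqref{subg} with $\psi=\bar h/3$ give
\[
\frac n3\|\bar h\|^2\le\KL\big(\mathcal L(h|W)\,\big\|\,\mathcal L(h)\big)+\frac n6\|\bar h\|^2.
\]
Taking expectations proves~\eqref{sdpi}.
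\end{proof}

\section{Main results}\label{sec:main}

For $n\ge NK$, we set
\begin{equation}\label{defL}
\lambda=\frac n{NK},\qquad L=1+\frac{\log N}{\log(2\lambda)}.
\end{equation}

\subsection{The largest gain over symmetric convex families}

\begin{theorem}\label{thm:main}
Let $2\le K\le e^N$ and $n\ge NK$. Then
\[
\sup\frac{R(n,1)}{R(N,K)}\asymp 1+\frac{\log N}{\log(2\lambda)},
\]
where the supremum is over the models satisfying~\hyp1--\hyp3 with $R(N,K)>0$. In particular, when both samples contain the same number of responses, the largest gain is of order $\log(2N)$.
\end{theorem}

The idea of the upper bound is to use the nested experiment repeatedly as a compression device. We start from the uncertainty left by the independent pairs, simulate a nested sample from it, and keep only its conditional expectation given that sample. Convexity allows us to start again. Each round removes at most $9r$ from the error and divides the information by $3\lambda$.

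\begin{proof}
The lower bound is Proposition~\ref{prop:lin} below. For the upper bound, fix a prior, and let $h_0$ be the function $h$ of Proposition~\ref{prop:twin}. Then
\begin{equation}\label{bayesrisk}
\E\big\|g_P-\E[g_P|D_n]\big\|_\sigma^2=2\,\E\|h_0\|_\sigma^2 .
\end{equation}
Let $g_0$ be the centre of $\cG$. The set $\cG-g_0$ is convex and symmetric, so it contains $h_0$ and all its conditional expectations. Set $W_0=h_0$. For $j\ge1$, given everything drawn so far, draw
\[
W_j\sim\mathbb G_{g_0+h_{j-1}/3}\qquad\text{and set}\qquad h_j=\E[h_0|W_j].
\]
The sequence $(W_j)$ is a Markov chain, and hence $h_j=\E[h_{j-1}|W_j]$. Orthogonality and~\eqref{err} give
\begin{equation}\label{loss}
\E\|h_{j-1}\|_\sigma^2-\E\|h_j\|_\sigma^2=\E\|h_{j-1}-h_j\|_\sigma^2\le9r .
\end{equation}

Let $I_j=I(h_0;W_j)$. By the data processing inequality, \eqref{info} and~\eqref{sdpi}, we have for $j\ge1$
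\begin{equation}\label{contract}
I_j\le\frac M{18}\,\E\|h_{j-1}\|^2,\qquad \E\|h_j\|^2\le\frac6n\,I_j .
\end{equation}
Thus $I_{j+1}\le I_j/(3\lambda)$. Also, $I_1\le\frac N2\log(1+K)\le N^2$. For
\[
J=1+\left\lceil\frac{2\log N}{\log(3\lambda)}\right\rceil\le 2L,
\]
we get $I_J\le1$, and so $M\,\E\|h_J\|^2\le6$. Applying~\eqref{twopoint} to $g_0$ and $g_0+h_J$ gives $\E\|h_J\|_\sigma^2\le56r$. We sum~\eqref{loss} over $j\le J$ and conclude with~\eqref{bayesrisk} and Lemma~\ref{lem:bayes} that $R(n,1)\le(18J+112)\,r$.
\end{proof}

\begin{remark}\label{rk:needed}
Under~\hyp1--\hyp3, a large gain requires both a high dimension and a very uneven function $\sigma$.
\begin{enumerate}
\item If $\cF$ has dimension $q$, then~\eqref{subg} gives $\E\|h_0\|^2\le3q/n$, and so $I_1\le q$. The upper bound thus holds with $q$ in place of $N$ in $L$.
\item If $\kappa=\sup\sigma/\inf\sigma$ is finite, then~\eqref{contract} gives $\E\|h_J\|_\sigma^2\le\kappa^2(3\lambda)^{-J}\E\|h_0\|_\sigma^2$. As soon as $(3\lambda)^J\ge2\kappa^2$, summing~\eqref{loss} yields $R(n,1)\le36Jr$. The upper bound thus holds with $\kappa$ in place of $N$ in $L$.
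\end{enumerate}
This explains why the effect is seen neither in the fixed dimension of~\cite{ALL} nor at the constant noise level of~\cite{YB,PN}.
\end{remark}

The next corollary states the result in terms of computational cost. For optimal estimators, the bound $C_{Y|X}/(1+C_{Y|X})$ has to be divided by a logarithm.

\begin{corollary}\label{cor:cost}
Let $2\le K\le e^N$, and let $n_c=\lfloor N(1+KC_{Y|X})/(1+C_{Y|X})\rfloor$ be the number of independent pairs that can be drawn for the cost of a nested sample of size $(N,K)$. We consider models satisfying~\hyp1--\hyp3.
\begin{enumerate}
\item Every such model satisfies
\[
R(N,K)\gtrsim\frac1{\log(2N)}\,\frac{C_{Y|X}}{1+C_{Y|X}}\,R(n_c,1).
\]
\item One of them satisfies $0<R(N,K)\lesssim R(n_c,1)/\log(2N)$ for every value of $C_{Y|X}$.
\item There is an absolute $\varepsilon>0$ such that, for every large $N$, one of them satisfies $R(n,1)>R(N,2)$ for all $n\le N^{1+\varepsilon}$.
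\end{enumerate}
\end{corollary}

\begin{proof}
The ratio $\lambda_c=n_c/M$ lies between $C_{Y|X}/(2+2C_{Y|X})$ and $1$. We repeat the proof of Theorem~\ref{thm:main} with $n=n_c$, drawing $W_j$ from $g_0+\sqrt{\lambda_c}\,h_{j-1}/3$. Each round then costs $9r/\lambda_c$ in~\eqref{loss} and divides $I_j$ by $3$. After $O(\log(2N))$ rounds we have $M\,\E\|h_J\|^2\le6/\lambda_c$, and the first claim follows.

Since $R(\cdot,1)$ is nonincreasing, the second claim is the lower bound of Theorem~\ref{thm:main} for $n=NK$. For the third, take $K=2$ and $n=\lfloor N^{1+\varepsilon}\rfloor$. Then $L\ge1/\varepsilon$, and it suffices to choose $\varepsilon$ small.
\end{proof}

\subsection{Convex families without symmetry}

When $\cG$ has no centre, we centre each round at a posterior mean computed from a new batch of pairs. The batches are analysed with the chain rule, as in~\cite{YB}.

\begin{theorem}\label{thm:convex}
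Let $K\le e^N$ and $n\ge NK$. Under~\hyp1 and~\hyp2,
\[
R(n,1)\lesssim L\Big(1+\frac L{\sqrt\lambda}\Big)R(N,K).
\]
Hence the gain is always $O(\log^2(2N))$, and Theorem~\ref{thm:main} holds without~\hyp3 when $\lambda\ge\log^2(2N)$.
\end{theorem}

\begin{proof}
Fix a prior $P$, and define $J$, $\ell$ and $t\in(0,1)$ by
\[
J=1+\left\lceil\frac{2\log N}{\log(2\sqrt\lambda)}\right\rceil\le4L,\qquad
\ell=\lfloor n/J\rfloor+1,\qquad t^{-2}=1+\frac{12J}{\sqrt\lambda}.
\]
We build deterministic times $n_j$ and messages $W_j$, where $W_j$ is a function of $(P,D_{n_j})$ and of independent randomness. We write
\[
I_j=I(P;W_j|D_{n_j}),\qquad e_j=\E\big\|g_P-\E[g_P|D_{n_j},W_j]\big\|_\sigma^2 .
\]
We start from $n_1=0$ and $W_1\sim\mathbb G_{g_P}$. Lemma~\ref{lem:nested} gives $I_1\le N^2$ and $e_1\le r$.

Suppose that $n_j$ and $W_j$ are built. Given $P$, the pairs after time $n_j$ are independent of $(D_{n_j},W_j)$. The chain rule therefore gives
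\[
\sum_{i=n_j}^{n_j+\ell-1}I\big(W_j;(X_{i+1},Z_{i+1})\,\big|\,D_i\big)\le I_j .
\]
Let $n_{j+1}$ be an index $i$ whose term is at most $I_j/\ell$. This term equals $\E\,\KL(\bar P\|\tilde P)$, where $\bar P=\E[P|D_i,W_j]$ and $\tilde P=\E[P|D_i]$. Both laws belong to $\cP$ by~\hyp2. Let $\bar g,\tilde g$ be their regression functions and $\bar p_x,\tilde p_x$ their conditional laws given $X=x$. By the Cauchy--Schwarz inequality,
\[
(\bar g(x)-\tilde g(x))^2\le\sum_z z^2\big(\sqrt{\bar p_x}+\sqrt{\tilde p_x}\big)^2(z)\ \sum_z\big(\sqrt{\bar p_x}-\sqrt{\tilde p_x}\big)^2(z)\le12\,\KL(\bar p_x\|\tilde p_x).
\]
Since $\ell\ge n/J$, we obtain
\begin{equation}\label{batch}
M\,\E\|\bar g-\tilde g\|^2\le12JI_j/\lambda .
\end{equation}

We now draw $W_{j+1}\sim\mathbb G_{\tilde g+t(\bar g-\tilde g)}$ and apply Lemma~\ref{lem:nested} with $S=D_i$ and $c_S=\tilde g$. From~\eqref{info} and~\eqref{batch},
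\[
I_{j+1}\le6t^2JI_j/\lambda\le I_j/(2\sqrt\lambda).
\]
Since $\bar g=\E[g_P|D_i,W_j,W_{j+1}]$, orthogonality and~\eqref{err} give
\[
e_{j+1}=\E\|g_P-\bar g\|_\sigma^2+\E\big\|\bar g-\E[\bar g|D_i,W_{j+1}]\big\|_\sigma^2\le e_j+r/t^2 .
\]
Thus $I_J\le1$ and $e_J\le Jr/t^2$. For the functions $\bar g,\tilde g$ of step $j=J$, \eqref{twopoint} and~\eqref{batch} yield
\[
\E\|g_P-\tilde g\|_\sigma^2\le e_J+\E\|\bar g-\tilde g\|_\sigma^2\le Jr/t^2+8r(1+12J).
\]
This $\tilde g$ depends on at most $J(\ell-1)\le n$ pairs, so Lemma~\ref{lem:bayes} gives the claim.
\end{proof}

\section{The linear regression framework}\label{sec:lin}

We now prove the lower bound of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lin}
Let $K\ge2$ and $n\ge NK$. There is a model satisfying~\hyp1, with $\mu$ finitely supported and $\cF=\{\theta\cdot u:\theta\in\R^q,\ |\theta|_1\le1\}$ for some $q$ and some $u:\R^d\to\R^q$, such that
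\[
0<R(N,K)\lesssim1\qquad\text{and}\qquad R(n,1)\gtrsim L.
\]
\end{proposition}

In this model, the error comes from extreme scenarios that are too rare to be sampled. Their values are indexed by the nodes of a tree and must be inferred from ordinary scenarios. On those, each node contributes random signs, and the support of these signs identifies an ancestor of the node. The product of two inner simulations detects the support. With one inner simulation the signs cannot be told from noise, because the candidate nodes are too many. Hiding a message among many random codewords is the idea of Wyner's wire-tap codes~\cite{Wy}; see also~\cite{KM}. In a convex family, one such code can be erased by averaging its codewords. We therefore stack $J\asymp L$ codes, in such a way that no $\theta$ can hide more than a bounded total error from the nested sample.

\subsection{The model}

Let $B=\lceil2^{20}\lambda\rceil$ and $J=\max(1,\lfloor\log N/\log B\rfloor)$, so that $J\asymp L$. For $1\le j\le J$, the \emph{nodes of level $j$} are the elements of $T_j=\{0,1\}^{B^j}$. The ancestor of $v$ at level $i$ is its prefix $v|i\in T_i$. The nodes of level $J$ are the \emph{leaves}. For $\theta\in\R^{T_J}$ with $|\theta|_1\le1$ and $v\in T_j$, we write
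\[
\theta(v)=\sum_{\omega\in T_J:\ \omega|j=v}\theta_\omega,\qquad\text{so that}\quad\sum_{v\in T_j}|\theta(v)|\le1 .
\]
There are finitely many scenarios, which we identify with points of $\R^d$. On each of them we define a value $G_\theta(x)\in[-1,1]$ that is linear in $\theta$.
\begin{itemize}
\item \emph{Ordinary scenarios.} For $1\le i<j\le\min(2i,J)$, the scenario is of type $(i,j)$ with probability
\[
p_{ij}=2^{12}\,16^{j-i}B^i/N .
\]
It then carries independent uniform variables $\chi_v\in\{0,1\}$ for $v\in T_i$ and $\epsilon_w\in\{-1,1\}$ for $w\in T_j$. We set
\[
G_\theta(x)=\sum_{w\in T_j}\theta(w)\,\chi_{w|i}\,\epsilon_w .
\]
\item \emph{Extreme scenarios.} Each node $v$ has a scenario $x_v$ of probability $\eta$, with $G_\theta(x_v)=\theta(v)$. We take $\eta>0$ so small that $nJ\eta\le1/2$ and that these scenarios have total probability at most $1/2$.
\item One last scenario, where $G_\theta=0$, takes the remaining probability.
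\end{itemize}
Summing two geometric series gives
\begin{equation}\label{mass}
N\sum_{j\le k}\sum_ip_{ij}\le2^{18}B^{k-1}\le\frac{B^k}{4\lambda}.
\end{equation}
If $J\ge2$, then $B^J\le N$, and the ordinary scenarios have total probability at most $1/4$. If $J=1$ there are none. Thus $\mu$ is well defined.

We set $\sigma(x_v)=\sqrt{K/\eta}$, and $\sigma=1$ elsewhere. The normalized regression functions are $g_\theta=G_\theta/\sqrt K$, and $u$ is defined by $\theta\cdot u=\sigma g_\theta$. An estimator $\hat g=\hat G/\sqrt K$ has error
\begin{equation}\label{errtree}
\sum_v\big(\hat G(x_v)-\theta(v)\big)^2
\end{equation}
on the extreme scenarios. Elsewhere, the estimate $0$ has error at most $1$. Note that $R(N,K)>0$ by~\eqref{twopoint}. Proposition~\ref{prop:lin} follows from the next two lemmas.

\subsection{One inner simulation}

\begin{lemma}
We have $R(n,1)\ge J/2$.
\end{lemma}

\begin{proof}
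Let $\theta$ be the unit vector at a uniform leaf $\omega$, write $g_\omega$ for $g_\theta$, and let $Z\in\{-1,1\}$ have conditional mean $g_\omega(X)$. Let $Q$ be the law of $n$ pairs in which $Z$ is a fair sign independent of $X$. Given $\omega$, the sample has density $\prod_{l\le n}(1+g_\omega(X_l)Z_l)$ with respect to $Q$. For $v\in T_1$, let $\Lambda_v$ be its density given $\omega|1=v$. Then
\[
\E_Q[\Lambda_v^2]=\E\big(1+\langle g_\omega,g_{\omega'}\rangle\big)^n,
\]
where $\omega,\omega'$ are independent uniform leaves below $v$.

Let $k\ge1$ be the last level at which $\omega$ and $\omega'$ have the same ancestor. On type $(i,j)$, the mean of $G_\omega G_{\omega'}$ is $1/2$ if $j\le k$, and $0$ otherwise. There is no type with $j=1$. Since $n/K=\lambda N$, we get from~\eqref{mass} and the choice of $\eta$ that
\[
0\le n\langle g_\omega,g_{\omega'}\rangle\le\frac12+\frac{B^k}8\,\mathbf 1_{k\ge2}.
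\]
A given value of $k$ has probability at most $2^{B-B^k}$. Therefore
\[
\E_Q[\Lambda_v^2]\le e^{1/2}\Big(1+\sum_{k\ge2}2^{B-B^k}e^{B^k/8}\Big)\le2 .
\]

Let $\pi_v$ be the posterior probability that $\omega$ lies below $v$. Two applications of the Cauchy--Schwarz inequality give
\[
\E\sum_{v\in T_1}\pi_v^2=\frac1{|T_1|}\sum_{v\in T_1}\E_Q[\Lambda_v\pi_v]
\le\frac1{|T_1|}\sum_{v\in T_1}\sqrt{2\,\E_Q[\pi_v]}\le\sqrt{\frac2{|T_1|}}\le\frac12 .
\]
The sum $\sum_{v\in T_j}\pi_v^2$ is nonincreasing in $j$. Hence the Bayes risk for~\eqref{errtree} is
\[
\sum_{j=1}^J\Big(1-\E\sum_{v\in T_j}\pi_v^2\Big)\ge\frac J2 .\qedhere
\]
\end{proof}

\subsection{Two or more inner simulations}

\begin{lemma}
We have $R(N,K)\lesssim1$.
\end{lemma}

\begin{proof}
Fix any admissible law, with parameter $\theta$. For each scenario, average the normalized responses over two disjoint groups of $\lfloor K/2\rfloor$ inner simulations, and multiply by $\sqrt K$. This gives two variables $Z'$ and $Z''$. Given $X$, they are independent, with mean $G_\theta(X)$ and second moment at most $1+K/\lfloor K/2\rfloor\le4$. We estimate level $1$ by zero, which costs at most $1$. Fix now a level $2\le i\le J$.

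\emph{Selection of nodes.} For $v\in T_i$ and $1\le t\le\min(i,J-i)$, let
\[
q_{v,t}=\sum_{w\in T_{i+t}:\ w|i=v}\theta(w)^2,\qquad
\xi=2(2\chi_v-1)\,Z'Z''\,\mathbf 1_{\{X\text{ is of type }(i,i+t)\}} .
\]
Write $p=p_{i,i+t}$ and $\delta=4^{-t}$. On this type, the average of $G_\theta^2$ over the signs is $\sum_{v'\in T_i}q_{v',t}\chi_{v'}$. It follows that $\E[\xi]=pq_{v,t}$, and we also have $\E[\xi^2]\le64p$. Let $s=\delta/256$, and let $T_{v,t}$ be the statistic of Lemma~\ref{lem:catoni} for the $N$ copies of $s\xi$. Then
\[
\E\,e^{\pm T_{v,t}}\le\exp\big(Np(\pm sq_{v,t}+32s^2)\big).
\]
The test $(v,t)$ is \emph{positive} if $T_{v,t}\ge Nps\delta/2$. It is \emph{wrong} if it is positive while $q_{v,t}\le\delta/4$, or negative while $q_{v,t}\ge\delta$. By Markov's inequality, it is wrong with probability at most
\[
\exp\big(-Np(s\delta/4-32s^2)\big)=\exp(-2^{-11}Np\delta^2)=e^{-2B^i}.
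\]
There are at most $i2^{B^i}$ tests at level $i$. So the event $E_i$ that none of them is wrong has probability at least $1-ie^{-B^i}$. We select $v$ if one of its tests is positive.

\emph{Estimation.} Let $\hat\theta(v)$ be the average over the $N$ scenarios of
\[
\frac2{p_{i-1,i}}\,\epsilon_vZ'\,\mathbf 1_{\{X\text{ is of type }(i-1,i)\}} .
\]
It has mean $\theta(v)$ and variance at most $16/(Np_{i-1,i})\le B^{1-i}$. Consider the vector equal to $\hat\theta(v)$ at the selected nodes of $T_i$ and to $0$ at the others. We define $(\hat G(x_v))_{v\in T_i}$ as its projection on the Euclidean unit ball. This ball contains $(\theta(v))_{v\in T_i}$. So the projection does not increase the error, and the error at level $i$ never exceeds $4$.

On $E_i$, the selected nodes belong to the deterministic set of those $v$ for which $q_{v,t}>4^{-t-1}$ for some $t$. Since $\sum_vq_{v,t}\le1$, this set has at most $\sum_{t\le i}4^{t+1}\le4^{i+2}$ elements. Still on $E_i$, a node that is not selected satisfies $q_{v,t}<4^{-t}$ for all $t$, so it is quiet in the sense of Lemma~\ref{lem:quiet}. The expectation of~\eqref{errtree} is thus at most
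\[
1+\sum_{i\ge2}\big(4ie^{-B^i}+4^{i+2}B^{1-i}\big)+\sum_{v\text{ quiet}}\theta(v)^2 .
\]
By Lemma~\ref{lem:quiet}, this is bounded by an absolute constant.
\end{proof}

\section{Families that are not convex}\label{sec:nonconvex}

By Theorem~\ref{thm:convex}, a fixed number of inner simulations cannot improve the exponent of a polynomial rate on a convex family. The next result shows that convexity cannot be dropped. It rests on the classical fact that $K$ tosses of a random coin determine only the first $K$ moments of its bias, see~\cite{Tei}.

\begin{proposition}\label{prop:nonconvex}
Let $K\ge1$, and let $(\varepsilon_n)$ be a positive sequence tending to $0$. There are a model satisfying~\hyp1, with $\cF$ compact in $L^2(\mu)$, and a constant $C$ such that
\[
R(N,K+1)\le C/N\quad\text{for all }N,\qquad R(n,K)\ge\varepsilon_n\quad\text{for all }n .
\]
\end{proposition}

\begin{proof}
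For $b\in\{0,1\}$, let $\rho_b$ give mass $2^{-K}\binom{K+1}j$ to $j/(K+1)$ for each $j\in\{0,\dots,K+1\}$ with the parity of $b$. The sum $\sum_j(-1)^j\binom{K+1}jj^k$ vanishes for $k\le K$ and not for $k=K+1$. So $\rho_0$ and $\rho_1$ have the same moments up to order $K$, and different moments of order $K+1$.

Let $a_l=32\cdot4^{-l}\sup_n\varepsilon_n$. Choose integers $0=n_0<n_1<\cdots$ such that $\varepsilon_n\le a_l/8$ for $n>n_{l-1}$. For each $l\ge1$ we introduce a block of scenarios, made of
\begin{itemize}
\item a set $A_l$ of $q_l$ equally likely points, of total probability $2^{-l-1}$, on which $\sigma^2=2^{-l}/q_l$;
\item one point $x_l$ of probability $\eta_l\le2^{-l-2}$, with $\sigma^2(x_l)=a_l/\eta_l$.
\end{itemize}
The numbers $\eta_l>0$ and $q_l$, a multiple of $2^K$, are chosen below. A last point, where $\sigma=1$ and $g=0$, takes the remaining probability. The family $\cG$ consists of the functions $g$ such that, for each $l$, the value $b_l=g(x_l)$ is $0$ or $1$ and the values of $g$ on $A_l$ have empirical distribution $\rho_{b_l}$. Since $\sigma\in L^2(\mu)$ and $\cG$ is a product of finite sets, $\cF=\sigma\cG$ is compact.

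Consider $K+1$ inner simulations. The empirical mean of $\mathbf 1_{\{X=x\}}Z^{(1)}/\mu(x)$ estimates $g(x)$ without bias, with variance at most $2/(N\mu(x))$. The total error on the sets $A_l$ is therefore at most $2/N$. The empirical mean of $2^{l+1}\mathbf 1_{\{X\in A_l\}}Z^{(1)}\cdots Z^{(K+1)}$ estimates the moment of order $K+1$ of $\rho_{b_l}$ without bias, with variance at most $2^{K+l+2}/N$. By Chebyshev's inequality, it identifies $b_l$ except with probability $C_K2^l/N$. Since $\sum_l2^la_l<\infty$, the first claim follows.

Consider now $n_l$ scenarios with $K$ inner simulations and Bernoulli responses $Z$. Fix $g$ outside block $l$, draw $b_l$ uniformly, and arrange the values of $g$ on $A_l$ uniformly at random. Let $q_l\to\infty$ and $\eta_l\to0$. With probability tending to one, $x_l$ is not drawn and no point of $A_l$ is drawn twice. The values of $g$ at the drawn points of $A_l$ converge in total variation to iid variables with law $\rho_{b_l}$. In this limit, the law of the responses involves only the first $K$ moments of $\rho_{b_l}$, so it does not depend on $b_l$. We can thus choose $q_l$ and $\eta_l$, independently of the other blocks, so that the laws of the sample given $b_l=0$ and $b_l=1$ are within total variation $1/2$. The Bayes error at $x_l$ is then at least $a_l/8$. For $n_{l-1}<n\le n_l$, we get $R(n,K)\ge R(n_l,K)\ge a_l/8\ge\varepsilon_n$.
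\end{proof}

\section{Conclusion}

An inner simulation can be worth more than a new scenario, even when scenarios cost nothing. For symmetric convex families, the largest gain in accuracy is of order $\log N$, and two inner simulations are enough to reach it. Matching that accuracy with independent pairs may take $N^{1+\varepsilon}$ of them. For general families, no fixed number of inner simulations is always sufficient.

The example of Section~\ref{sec:lin} has a dimension that can be exponential in $N$, and very large constants. It shows what is possible and is not a practical recommendation. By Remark~\ref{rk:needed}, however, any symmetric convex example must have a high dimension and a very uneven $\sigma$.

Two questions are left open. For convex families without symmetry and $n=NK$, we only show that the largest gain lies between $\log N$ and $\log^2N$. Also, we have not treated families that are much larger than the noise, for which~\hyp1 fails.

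\appendix
\section{Technical results}

The first lemma is the device of Catoni~\cite{Cat} for obtaining exponential bounds from a second moment.

\begin{lemma}\label{lem:catoni}
Let $\zeta_1,\dots,\zeta_n$ be iid and square integrable, and let $T=\sum_{i=1}^n\log(1+\zeta_i+\zeta_i^2/2)$. Then
\[
\E\,e^{\pm T}\le\exp\big(\pm n\E[\zeta_1]+n\E[\zeta_1^2]/2\big).
\]
\end{lemma}

\begin{proof}
Both factors in $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$ are positive. Hence $e^{\pm T}\le\prod_i(1\pm\zeta_i+\zeta_i^2/2)$. We take expectations and use $1+x\le e^x$.
\end{proof}

The second lemma uses the tree of Section~\ref{sec:lin}. It bounds, independently of the depth, the part of $\theta$ that the tests can miss.

\begin{lemma}\label{lem:quiet}
Let $|\theta|_1\le1$. Call $v\in T_i$ \emph{quiet} if $|\theta(w)|<2^{-t}$ for every $1\le t\le\min(i,J-i)$ and every descendant $w\in T_{i+t}$ of $v$. Then $\sum_{v\text{ quiet}}\theta(v)^2\le98$.
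\end{lemma}

\begin{proof}
The nodes of level $i$ with $|\theta(v)|<2^{1-i}$ contribute at most $2^{1-i}$, hence at most $2$ over all levels. Any other node of level $i$ satisfies $2^{1-t}\le|\theta(v)|<2^{2-t}$ for some $1\le t\le i$. We show that, over all levels, at most $3t2^t$ quiet nodes correspond to a given $t$. This is enough, since $\sum_{t\ge1}3t2^t4^{2-t}=96$.

Let $\mathcal T$ be the forest of the nodes $v$ such that the sum of $|\theta_\omega|$ over the leaves below $v$ is at least $2^{-t}$. It contains the nodes to be counted. At most $2^t$ of its nodes have no child in $\mathcal T$, and therefore at most $2^t$ have several children in $\mathcal T$. Call both kinds \emph{special}. At most $t2^{t+1}$ nodes are special or have a special descendant fewer than $t$ levels below.

Any other node $v$ to be counted starts a chain $v=v_0,v_1,\dots,v_t$ in which $v_{l+1}$ is the only child of $v_l$ in $\mathcal T$. For $w\in\mathcal T$, let $b(w)$ be the sum of $|\theta_\omega|$ over the leaves $\omega$ whose deepest ancestor in $\mathcal T$ is $w$, so that $\sum_wb(w)\le1$. Since $v$ is quiet,
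\[
2^{-t}\le|\theta(v)-\theta(v_t)|\le b(v_0)+\dots+b(v_{t-1}).
\]
Each $b(w)$ appears on the right for at most $t$ nodes $v$. There are thus at most $t2^t$ such nodes.
\end{proof}

\end{document}
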